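\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stable matching: a random determinant approach}
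\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how often an exactly stable matching exists in a large random market with complementarities. There is a fixed number of worker types. Firms are drawn independently, hire at most one worker of each type, and otherwise have arbitrary strict preferences. We show that the probability of a stable matching near a regular equilibrium of the continuum market has a positive limit, and we bound this limit by determinants of vectors drawn from the firms' demand type. If, in addition, one more available worker changes a firm's decision on at most one other worker, the probability that any stable matching exists tends to the reciprocal of the mean nonzero determinant. When the number of types then grows and spillovers between types are bounded, diffuse, and weak, we obtain a closed formula that applies to couples.
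\end{abstract}

\section{Introduction}

Since \cite{GS62}, the first question asked of a two-sided market has been whether it has a stable matching. The answer is yes when firms regard workers as substitutes \citep{KC82,R84}, and it can be no when they do not. A standard counterexample, taken from \cite{CKK19} (henceforth, CKK), has two firms and two workers.
\begin{equation}\label{exam_in}
\begin{aligned}
&f_1: \{w_1,w_2\}\succ\emptyset \qquad\qquad\qquad &w_1: &\quad f_1\succ f_2\\
&f_2: \{w_1\}\succ\{w_2\}\succ\emptyset \qquad\qquad\qquad &w_2: &\quad f_2\succ f_1
\end{aligned}
\end{equation}

One response to such examples is to restrict preferences. \cite{H23} collects the changes in firms' choices into a set of vectors, the demand type, and proves that a stable matching exists if this set is totally unimodular. Market (\ref{exam_in}) fails his test because its demand type contains $(1,-1)$ and $(1,1)$, whose determinant is $2$. Another response is to make the market large. CKK and \cite{AH18} prove existence in continuum markets with complementarities, which yields approximately stable outcomes in large finite markets. Neither response tells a clearinghouse how likely it is that an \emph{exactly} stable matching exists when complementarities are common and total unimodularity fails.

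This paper shows that Huang's determinants also govern that probability. Take $N$ firms, each equally likely to have the preference of $f_1$ or that of $f_2$. Replace $w_1$ by $3N/8$ identical workers and $w_2$ by $N/4$, and let the two types of workers rank the firms independently at random. Now consider a firm that barely attracts a worker of type $w_1$. Obtaining her changes its workforce by $(1,1)$, $(1,-1)$, or $(1,0)$, each with limiting probability $1/3$. For type $w_2$ the change is $(1,1)$ or $(0,1)$, each with probability $1/2$. Draw one vector from each list. Their determinant is $0$, $1$, or $2$ with probabilities $1/6$, $2/3$, and $1/6$, so the mean nonzero determinant is $6/5$. We prove that the probability that this market has a stable matching tends to $5/6$.

Our results concern markets with a fixed number of worker types and many independently drawn firms, each hiring at most one worker of a type. They start from a \emph{regular} equilibrium of the continuum market. Such an equilibrium exists for almost all supplies under a mild richness condition. As in the example, it defines a random matrix $J$ with columns drawn from the demand type.

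First, whatever the firms' preferences, the probability of an exactly stable matching near that equilibrium converges to a limit $p>0$. We identify the whole limiting distribution of the number of such matchings (Theorem \ref{thm_limit}). If the equilibrium is unique, $p$ is the limiting probability that the market has a stable matching at all.

Second, $p$ is controlled by $\det J$ (Theorem \ref{thm_det}). If $\E\det J>0$, for instance, then
\begin{equation}\label{intro_bound}
1-p\ \le\ \frac{\E\,(\det J-1)^+}{\E\det J}.
\end{equation}
The right side vanishes under total unimodularity. In general, a violation of that condition matters only to the extent that the offending vectors are drawn together. The bound holds with equality if firms are \emph{pairwise}, meaning that one more available worker changes a firm's decision on at most one other worker, as a complement or as a substitute. This gives the rule used in the example.

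Third, we let the number of types grow, assuming that a marginal hire affects boundedly many other types, fewer than one on average, and that these effects are spread over all types. Then $p$ approaches the square root of a ratio of two explicit determinants (Theorem \ref{thm_many}). No pairwise assumption is needed here, and the formula applies to markets in which a fixed share of the applicants are couples.

All of these results are asymptotic. For a fixed number of types and firms that are not pairwise, we obtain a representation of $p$ and bounds on it, but no general closed formula.

\subsection{Related literature}

Demand types are due to \cite{BK19} (henceforth, BK). In markets with transfers, \cite{DKM01} and BK derive equilibrium existence from unimodularity, and BK analyze other cases by counting lattice points and intersections. \cite{H23} brings demand types to matching without transfers. His theorem gives a condition under which existence never fails, whereas we measure how often it fails. He asks whether a converse holds in finite markets. We do not settle that question, although Theorem \ref{thm_det}(ii) is an asymptotic converse under a sign condition.

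The closest probabilistic results are about couples. \cite{KPR13} and \cite{ABH14} show that a stable matching exists with probability tending to one if the share of couples vanishes fast enough. The latter paper also shows that existence can fail with nonvanishing probability if the share is fixed. Those markets have many small hospitals. We work with large ones, which allows us to compute the limit. In the roommates problem, \cite{P93} finds the expected number of stable matchings, and \cite{CM26} prove that the probability of existence tends to zero. A separate literature restores existence by changing capacities \citep{NV18,C25,WXB26}. We keep them fixed.

We use the description of stable matchings by cutoffs from \cite{AL16}. Continuum markets with complementarities are studied by CKK, \cite{AH18}, and \cite{GV26}. Several other ideas in our proofs have predecessors. The computation behind Theorem \ref{thm_limit} is a lattice version of the Kac--Rice formula \citep{K43}. That an odd cycle in a half-integral solution excludes every integral solution is the insight of \cite{T91}, and the role of nonexpansive maps in such arguments was recognized by \cite{F92}. Lemma \ref{lma_pair} adapts these ideas. Counting fixed points through even and odd feedback loops, as we do for Theorem \ref{thm_many}, is familiar from random Boolean networks \citep{FK88}.

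Section \ref{Sec_M} sets up the model and states the first two theorems. Section \ref{Sec_method} explains the method, and Section \ref{Sec_App} treats couples. The Appendix contains the proofs.

\section{Model}\label{Sec_M}

\subsection{Preliminaries}

There is a set $W$ of $n$ worker types, with $q_w\ge1$ workers of type $w$, and there are $N$ firms. A firm hires at most one worker of each type. Firm $f$ has a strict preference $\succ_f$ over $2^W$, and $Ch_f(A)$ is its favorite subset of $A$. Type $w$ gives firm $f$ a \textbf{rank} $r_{fw}\in(0,1)$, with no ties between firms. Workers prefer smaller ranks, and they prefer any firm to unemployment.\footnote{If $f$ is unacceptable to $w$, we may instead make every set containing $w$ unacceptable to $f$.} We write $ind(A)$ for the indicator vector of $A$ and $|\cdot|$ for the maximum norm.

A \textbf{matching} $\mu$ gives each firm a set $\mu(f)\subseteq W$ such that at most $q_w$ firms receive $w$. Type $w$ is \textbf{available} to $f$ if $w\in\mu(f)$, or if some worker of type $w$ is unemployed or works for a firm whose rank exceeds $r_{fw}$.

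\begin{definition}
A matching $\mu$ is \textbf{stable} if no firm $f$ prefers a set of available types to $\mu(f)$.
\end{definition}

When every $q_w$ equals one, this is the stability notion of \cite{H23}.

Our markets are random. The pairs $(\succ_f,\br_f)$ are drawn independently from a distribution with density $\pi(\succ,\br)$, which is continuous in $\br\in[0,1]^W$ for each preference $\succ$. Ranks may thus be correlated with each other and with the firm's preference. We fix $W$ and $\pi$ and let $N\to\infty$. The supplies are deterministic and satisfy $q_w/N\to\kappa_w>0$.

For a vector of \textbf{cutoffs} $\bc\in[0,1]^W$, let $A_f(\bc)=\{w\mid r_{fw}\le c_w\}$. Total demand and mean demand are
\[
Z(\bc)=\sum_f ind\big(Ch_f(A_f(\bc))\big),\qquad z(\bc)=\E\, Z(\bc)/N .
\]
The function $z$ does not depend on $N$, and it is continuously differentiable by (\ref{deriv}) below. We call $\bc$ an \textbf{equilibrium} of the continuum market if $z_w(\bc)\le\kappa_w$ for every $w$, with equality whenever $c_w<1$. The types with $c_w<1$ are \textbf{scarce}.

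\begin{definition}\label{def_reg}
An equilibrium $\bc^*$ with set of scarce types $B$ is \textbf{regular} if
\begin{description}
\item[(i)] $z_w(\bc^*)<\kappa_w$ for all $w\notin B$;
\item[(ii)] the matrix $(\partial z_v/\partial c_w)_{v,w\in B}$ is nonsingular at $\bc^*$;
\item[(iii)] the differences between those values of $ind(Ch_f(A_f(\bc^*))\cap B)$ that have positive probability generate $\ZZ^B$.
\end{description}
\end{definition}

Condition (iii) excludes purely arithmetic obstacles, such as an odd number of workers when all firms hire in pairs.

\begin{lemma}\label{lma_generic}
Suppose that for each $w$, some preference whose only acceptable set is $\{w\}$ has positive density at every $\br$. Then for almost every $\kappa$, equilibria exist and all of them are regular.
\end{lemma}

\subsection{Demand type}

The demand type $\mathcal{D}$ of \cite{H23} consists of the nonzero vectors $ind(Ch_f(A))-ind(Ch_f(A'))$ with $A'\subset A$. We put probabilities on it. The \textbf{step} of firm $f$ for type $w$ at $\bc$ is
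\[
ind\big(Ch_f(A_f(\bc)\cup\{w\})\big)-ind\big(Ch_f(A_f(\bc)\setminus\{w\})\big).
\]
The step is nonzero exactly when $f$ chooses $w$ from $A_f(\bc)\cup\{w\}$. In that case it belongs to $\mathcal{D}$ and its entry at $w$ is $1$. Its other nonzero entries are its \textbf{spillovers}: $+1$ for a complement that is hired along with $w$, and $-1$ for a substitute that is released. For $\bd\ne\bzero$, let
\[
\lambda_w(\bd;\bc)=\sum_{\succ}\int 1\{\text{the step for $w$ at $\bc$ is }\bd\}\,\pi(\succ,(c_w,\br_{-w}))\,d\br_{-w},
\]
and let $\lambda_w(\bc)=\sum_{\bd\ne\bzero}\lambda_w(\bd;\bc)$. These functions are continuous in $\bc$, and
\begin{equation}\label{deriv}
\frac{\partial z}{\partial c_w}(\bc)=\sum_{\bd\neq\bzero}\lambda_w(\bd;\bc)\,\bd .
\end{equation}

Fix a regular equilibrium $\bc^*$. Condition (ii) implies $\lambda_w(\bc^*)>0$ for $w\in B$. Draw $\bd$ with probability $\lambda_w(\bd;\bc^*)/\lambda_w(\bc^*)$, and let $\nu_w$ be the distribution of its restriction to $B$.

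\begin{definition}
The \textbf{random demand matrix} $J$ at $\bc^*$ is the $B\times B$ matrix with independent columns whose column $w$ has distribution $\nu_w$.\footnote{If $B$ is empty, we set $\det J=1$, and $M=1$ below. Every firm then gets its favorite set with probability tending to one.}
\end{definition}

Write $\bar J=\E J$. Since the columns are independent, (\ref{deriv}) gives
\begin{equation}\label{meandet}
\E\det J=\det\bar J=\frac{\det(\partial z_v/\partial c_w)_{v,w\in B}}{\prod_{w\in B}\lambda_w(\bc^*)}\ne0 .
\end{equation}
Let $\sigma\in\{1,-1\}$ be the sign of this number.

\begin{definition}
Firms are \textbf{pairwise} if, for every preference with positive probability and all $A$ and $w$, the vector $ind(Ch(A\cup\{w\}))-ind(Ch(A))$ has at most two nonzero entries.
\end{definition}

Both firms in (\ref{exam_in}) are pairwise. So is every firm that is substitutable and satisfies the law of aggregate demand, however many workers it hires.

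\subsection{Existence theorems}

For each $w\in B$, let $(\bd^w_j)_{j\in\ZZ}$ be draws from $\nu_w$, all independent. Define a two-sided random walk by $S^w(0)=\bzero$ and $S^w(j)-S^w(j-1)=\bd^w_j$. Put
\[
S(\bk)=\sum_{w\in B}S^w(k_w),\qquad M=\#\{\bk\in\ZZ^B\mid S(\bk)=\bzero\}\ge1 .
\]

\begin{theorem}\label{thm_limit}
Let $\bc^*$ be a regular equilibrium and let $\epsilon>0$ be sufficiently small. Let $X_N$ be the number of stable matchings whose cutoffs are within $\epsilon$ of $\bc^*$.\footnote{The cutoff of type $w$ in a matching $\mu$, denoted $c_w(\mu)$, is $1$ if a worker of this type is unemployed. Otherwise it is the largest rank among the firms that hire $w$.} Then $M$ is almost surely finite, and
\[
\lim_{N\to\infty}\PP(X_N\ge1)=p:=\frac{\E[1/M]}{|\E\det J|}>0 .
\]
Moreover, $\PP(X_N=m)\to\PP(M=m)/(m\,|\E\det J|)$ for each $m\ge1$. If $\bc^*$ is the only equilibrium, the same limits hold for the number of all stable matchings.
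\end{theorem}

Under the condition of Lemma \ref{lma_generic}, therefore, the probability that an exactly stable matching exists has a positive lower limit for almost all supplies, whatever complementarities the other firms have. The next theorem evaluates $p$ without reference to the walks.

\begin{theorem}\label{thm_det}
Let $\bc^*$ be a regular equilibrium.
\begin{description}
\item[(i)] For arbitrary preferences,
\[
1-\frac{\E\,(\sigma\det J-1)^+}{|\E\det J|}\ \le\ p\ \le\ \frac{1}{|\E\det J|}.
\]
\item[(ii)] If $\det J$ does not take both positive and negative values, then $p=1$ if and only if $|\det J|\le1$ with probability one.
\item[(iii)] If firms are pairwise, then $\bc^*$ is the only equilibrium, and
\[
\lim_{N\to\infty}\PP(\text{a stable matching exists})=\frac{1}{\E[\det J\mid\det J\ne0]} .
\]
\end{description}
\end{theorem}

If $\mathcal{D}$ is totally unimodular, part (i) gives $p=1$. If $|\E\det J|>1$, it gives $p<1$. By (\ref{meandet}), the latter condition can be checked from the derivatives of mean demand alone, since $\lambda_w=\partial z_w/\partial c_w$.

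\section{Method}\label{Sec_method}

Section \ref{Sec_walk} explains where the walks come from, and Section \ref{Sec_cell} explains where the determinants come from. An example and a comparison with integer programming follow. Types that are not scarce can be removed from the market, as the proof of Theorem \ref{thm_limit} shows, so here we take $B=W$.

\subsection{From matchings to random walks}\label{Sec_walk}

Call $\bc$ a \textbf{corner} if, for each $w$, there is a firm $f$ with $r_{fw}=c_w$ and $w\in Ch_f(A_f(\bc))$.

\begin{lemma}\label{lma_cut}
A matching $\mu$ is stable if and only if $\mu(f)=Ch_f(A_f(\bc(\mu)))$ for all $f$. The map $\mu\mapsto\bc(\mu)$ is a bijection from the stable matchings without unemployment to the corners with $Z(\bc)=\bq$.
\end{lemma}

As we raise $c_w$, firms cross the cutoff one at a time, and each adds its step to total demand. Over a short range, different firms cross different cutoffs. Total demand therefore moves like a sum of $n$ independent walks, and a stable matching exists if this sum hits $\bq$. The firms far from every cutoff shift the target by a random vector of order $\sqrt N$. In the limit, the target is thus a typical lattice point, and $p$ is the density of $S(\ZZ^n)$ in $\ZZ^n$.

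\subsection{Cells and determinants}\label{Sec_cell}

Extend each $S^w$ to the real line by linear interpolation. On the \textbf{cell} $\bk+[0,1]^n$, the map $S$ is affine. Its matrix $J(\bk)$ has columns $\bd^w_{k_w+1}$ and is distributed as $J$. The images of the cells are parallelepipeds, which may overlap or be degenerate.

To allocate their boundaries, fix $\bu\in\RR^n$ such that $1,u_1,\ldots,u_n$ are linearly independent over the rationals. Take $\bu$ so small that $|H^{-1}\bu|<1/n!$ for every nonsingular $n\times n$ matrix $H$ with entries in $\{0,\pm1\}$. A cell \textbf{covers} $\bx\in\ZZ^n$ if its image contains $\bx+\bu$.

\begin{lemma}\label{lma_cell}
Almost surely, the following hold.
\begin{description}
\item[(i)] Each $\bx\in\ZZ^n$ is covered by finitely many cells. Their matrices are nonsingular, and the signs of their determinants sum to $\sigma$.
\item[(ii)] Cell $\bk$ covers exactly $|\det J(\bk)|$ points. If this number is positive, each of these points equals $S(\bt)$ for a unique $\bt$ in the cell, and exactly one of these vectors $\bt$ is integral.
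\end{description}
\end{lemma}

We say that the points with nonintegral $\bt$ are covered \textbf{fractionally}. A point outside $S(\ZZ^n)$ must be covered fractionally by a cell of sign $\sigma$, which leads to (\ref{intro_bound}). In general, a point that is covered fractionally may still be hit from somewhere else. For pairwise firms this cannot happen.

\begin{lemma}\label{lma_pair}
If firms are pairwise, then $\det J(\bk)$ is zero or a power of two, and no point of $S(\ZZ^n)$ is covered fractionally.
\end{lemma}

\subsection{Illustrative example}

\begin{example}
Let each firm be equally likely to have either preference in (\ref{exam_in}), and let ranks be independent and uniform. Mean demand is
\[
z_1(\bc)=c_1(1+c_2)/2,\qquad z_2(\bc)=c_2/2 .
\]
Suppose $\kappa=z(\bc)$ for some $\bc\in(0,1)^2$. Then $\bc$ is a regular equilibrium.

Consider a firm at the cutoff of $w_1$. If it is like $f_1$, its step is $(1,1)$ when $w_2$ is available and zero otherwise. If it is like $f_2$, its step is $(1,-1)$ when $w_2$ is available and $(1,0)$ otherwise. Treating $w_2$ in the same way gives the following distributions.
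\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccc|cc}
& \multicolumn{3}{c|}{column $w_1$} & \multicolumn{2}{c}{column $w_2$}\\\hline
step & $(1,1)$ & $(1,-1)$ & $(1,0)$ & $(1,1)$ & $(0,1)$\\
probability & $\frac{c_2}{1+c_2}$ & $\frac{c_2}{1+c_2}$ & $\frac{1-c_2}{1+c_2}$ & $c_1$ & $1-c_1$
\end{tabular}
\end{center}
The determinant takes each of the values $0$ and $2$ with probability $c_1c_2/(1+c_2)$, and it is $1$ otherwise. By Theorem \ref{thm_det}(iii), a stable matching exists with limiting probability
\[
p=1-\frac{c_1c_2}{1+c_2}.
\]
The supplies in the Introduction correspond to $\bc=(1/2,1/2)$ and $p=5/6$. The determinant $2$ arises when the marginal firm for $w_1$ is like $f_2$ and the marginal firm for $w_2$ is like $f_1$. This is precisely the configuration of (\ref{exam_in}).
\end{example}

\subsection{Relation to the integer programming method}

\cite{H23} starts from a fractional stable matching and describes ways of rounding it by a linear system. Total unimodularity guarantees an integral solution. Our cells play the role of his system. A cell whose determinant has absolute value $\delta$ provides an integral solution for one out of every $\delta$ targets that it covers, so a determinant that defeats his argument has a measurable cost in ours.

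Fewer determinants matter here. We use only the changes caused by a single additional worker, column $w$ must be caused by type $w$, and only determinants of sign $\sigma$ enter the numerator of the lower bound in Theorem \ref{thm_det}. On the other hand, Huang's conclusion holds in every market, while ours concerns large random ones.

\section{Application}\label{Sec_App}

We now read the model the other way round. A worker type is a hospital with $q_w$ seats, and the ranks are its priorities. A firm is a single doctor or a couple. A couple ranks pairs of distinct hospitals, and each hospital receives an application from at most one of its members. When a couple moves to a better pair, it may take one seat elsewhere and give up two, so couples need not be pairwise. We can nevertheless compute $p$ when hospitals are numerous.

Let $G^+$ and $G^-$ be the matrices with zero diagonal and off-diagonal entries $G^{\pm}_{vw}=\PP(J_{vw}=\pm1)$. They record how often a marginal admission at $w$ fills or frees a seat at $v$. Thus $\bar J=I-G^-+G^+$.

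\begin{theorem}\label{thm_many}
For each $n$, take a market distribution and supplies with a regular equilibrium at which all $n$ types are scarce, and let $p_n$ be the limit in Theorem \ref{thm_limit}. Suppose there are constants $K$, $L$, and $\rho<1$ such that, for all $n$ and $w$, under $\nu_w$
\begin{description}
\item[(a)] a step has at most $L$ spillovers;
\item[(b)] each vector with exactly $j\ge1$ spillovers has probability at most $K/n^j$;
\item[(c)] the expected number of spillovers is at most $\rho$.
\end{description}
Then, as $n\to\infty$,
\[
p_n-\sqrt{\frac{\det(I-G^--G^+)}{\det(I-G^-+G^+)}}\ \longrightarrow\ 0 .
\]
\end{theorem}

The theorem covers any preferences that satisfy (a)--(c). For couples, (a) holds with $L=3$. Condition (b) says that hospitals are not tied to particular partners, so it describes one large city better than a country of small towns. Condition (c) says that chains of reassignments die out. Note the order of limits: $N$ grows first, and $n$ second.

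Suppose that the distribution and the equilibrium are symmetric across hospitals. Then (b) follows from (a). If a marginal admission frees $s$ seats and fills $g$ seats elsewhere on average, with $s+g<1$, the formula becomes
\begin{equation}\label{sym}
p_n\ \longrightarrow\ e^{g}\sqrt{\frac{1-s-g}{1-s+g}} .
\end{equation}
Indeed, the matrix with unit diagonal and off-diagonal entries $-\beta/(n-1)$ has determinant $(1-\beta)(1+\beta/(n-1))^{n-1}\to(1-\beta)e^{\beta}$. For fixed $s$, the limit in (\ref{sym}) is $1-gs/(1-s)+O(g^2)$. To first order, complementarities cause failure only through their interaction with substitution.

\begin{example}
Let a share $\alpha$ of the firms be couples. A single doctor lists two hospitals at random, a couple lists two disjoint pairs at random, and ranks are independent and uniform. Choose capacities so that a common cutoff $c\in(0,1)$ is an equilibrium. Counting steps as in Example 1 gives
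\[
s=\frac{(1-\alpha)c+4\alpha c^3}{\ell},\qquad g=\frac{2\alpha c(2-c^2)}{\ell},
\]
where $\ell=(1-\alpha)(2-c)+2\alpha c(2-c^2)$. For $\alpha=1/10$ and $c=1/2$, we get $s=20/61$ and $g=7/61$. The equilibrium is regular, because $s+g<1$ and because the empty set and all singletons are chosen with positive probability. By (\ref{sym}), an exactly stable matching exists near it with limiting probability about $0.944$.
\end{example}

\section{Appendix}

\subsection{Proofs of the lemmata}

\noindent\textit{Proof of Lemma \ref{lma_generic}.}
By Brouwer's theorem, the map that sends $\bc$ to the projection of $\bc+\kappa-z(\bc)$ on $[0,1]^W$ has a fixed point. Since $z_w(\bc)=0<\kappa_w$ when $c_w=0$, the fixed point has positive coordinates and is an equilibrium. For the same reason, every equilibrium has positive coordinates.

Fix $B\subseteq W$ and set the cutoffs outside $B$ to one. If (ii) fails, then $\kappa_B$ is a critical value of the $C^1$ map $\bc_B\mapsto z_B$ between spaces of equal dimension. These values form a null set by Sard's theorem. If (i) fails at $w$, then $\kappa_{B\cup\{w\}}$ lies in the image of the Lipschitz map $\bc_B\mapsto z_{B\cup\{w\}}$, which is also null. Finally, (iii) holds because, for each $w\in B$, the firms that want only $w$ choose both $\emptyset$ and $\{w\}$ with positive probability. \qed

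\bigskip
\noindent\textit{Proof of Lemma \ref{lma_cut}.}
The set of types available to $f$ is $A_f(\bc(\mu))$, which proves the first statement. Hence a stable matching is determined by its cutoffs. Without unemployment, these cutoffs form a corner at which $Z=\bq$. Conversely, given such a corner $\bc$, let $\mu(f)=Ch_f(A_f(\bc))$. This matching has no unemployment, and $\bc(\mu)=\bc$ by the definition of a corner. It is therefore stable. \qed

\bigskip
\noindent\textit{Proof of Lemma \ref{lma_cell}.}
By the strong law of large numbers, almost surely
\begin{equation}\label{slln}
S(\bt)=\bar J\bt+o(|\bt|)\qquad\text{as }|\bt|\to\infty .
\end{equation}
Since $\bar J$ is nonsingular, the linear homotopy from $S$ to $\bar J$ is proper. Thus $S$ is a proper map of degree $\sigma$. The images of cell boundaries and of singular cells lie in rational hyperplanes, and these miss $\ZZ^n+\bu$. So $\bx+\bu$ is a regular value, and (i) is the formula for the degree.

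A singular cell covers nothing. The image of a nonsingular cell is, up to its boundary, a fundamental domain of the lattice $J(\bk)\ZZ^n$. The cell therefore covers one point from each of the $|\det J(\bk)|$ cosets of this lattice in $\ZZ^n$. For a covered point $\bx$, let $\bt=\bk+J(\bk)^{-1}(\bx-S(\bk))$. The distance from $\bt$ to the cell is less than $1/n!$, and its coordinates are multiples of $1/|\det J(\bk)|\ge1/n!$. Hence $\bt$ lies in the cell. It is integral exactly when $\bx$ is in the coset of $S(\bk)$. \qed

\bigskip
\noindent\textit{Proof of Lemma \ref{lma_pair}.}
Write $H=J(\bk)$, and draw an arc $w\to v$ if $v\ne w$ and $H_{vw}\ne0$. At most one arc leaves each vertex, so the directed cycles are disjoint. Since $H$ has unit diagonal,
\[
\det H=\prod_{\text{cycles }\Gamma}\Big(1-\prod_{w\to v\text{ in }\Gamma}(-H_{vw})\Big).
\]
Each factor is $0$ or $2$, which proves the first claim.

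Suppose the cell covers $\bx=S(\bt)$ fractionally. Then $H(\bt-\bk)$ is integral, so each $v$ with $t_v\notin\ZZ$ receives an arc from some $w$ with $t_w\notin\ZZ$. There is thus a cycle $\Gamma$ on which all coordinates of $\bt$ are nonintegral. As $H$ is nonsingular, the product of $-H_{vw}$ along $\Gamma$ is $-1$.

Now suppose that $\bx=S(\bk')$ with $\bk'$ integral. Let $\eta$ be the vector of signs of $\bt-\bk'$, and let $I_w$ be the interval between $k'_w$ and $t_w$. Then
\[
0=\eta\cdot\big(S(\bt)-S(\bk')\big)=\sum_{w:\,\eta_w\ne0}\int_{I_w}\eta_w\,(\eta\cdot\bd^w_{\lceil\tau\rceil})\,d\tau .
\]
Every step for $w$ has entry $1$ at $w$ and at most one spillover. So each integrand is nonnegative, and must vanish almost everywhere. For $w$ on $\Gamma$, the interval $I_w$ meets $(k_w,k_w+1)$ in a set of positive length. Hence $1+\eta_w\eta_vH_{vw}=0$ for every arc $w\to v$ of $\Gamma$. The product of $-H_{vw}=\eta_w\eta_v$ along $\Gamma$ is then $1$, a contradiction. \qed

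\subsection{Proof of Theorem \ref{thm_limit}}

Let $U$ be the set of cutoffs with $|\bc-\bc^*|<\epsilon$. Throughout, $C$ denotes a positive constant that does not depend on $N$ and may change from line to line.

\medskip
\noindent(1) \emph{Reductions.} Each coordinate of $Z(\bc)/N$ is a finite sum of empirical frequencies of sets of the form $\{\succ\}\times\text{box}$. By the Glivenko--Cantelli theorem, $\sup_{\bc}|Z(\bc)/N-z(\bc)|\to0$ in probability.

The continuous function $\max_w|\min\{1-c_w,\kappa_w-z_w(\bc)\}|$ vanishes exactly at the equilibria. By Lemma \ref{lma_cut}, the same expression with $(\bq-Z(\bc))/N$ in place of $\kappa-z(\bc)$ vanishes at the cutoffs of every stable matching. So if $\bc^*$ is the only equilibrium, then with probability tending to one all stable matchings have cutoffs in $U$. This reduces the last sentence of the theorem to the rest.

For small $\epsilon$, with probability tending to one we have $Z_w(\bc)<q_w$ for all $\bc\in U$ and $w\notin B$. On this event, the stable matchings with cutoffs in $U$ correspond one to one to those with cutoffs within $\epsilon$ of $\bc^*_B$ in a market with types $B$. In that market, a firm ranks subsets of $B$ by their best completions with types outside $B$. It satisfies our assumptions and has the same matrix $J$. We may therefore assume $B=W$.

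Take $\epsilon$ so small that the closure of $U$ lies in $(0,1)^n$ and the following hold on $U$: $|z(\bc)-z(\bc')|\ge|\bc-\bc'|/C$; each $\lambda_w$ is at least $1/C$; and every set chosen with positive probability at $\bc^*$ is chosen with probability at least $1/C$. By the inverse function theorem, for large $N$ there is $\bc^N\in U$ with $z(\bc^N)=\bq/N$, and $\bc^N\to\bc^*$.

We shall prove that $M$ is finite and that, for every function $h$ with $|h|\le1$,
\begin{equation}\label{palm}
\E[X_Nh(X_N)]\ \longrightarrow\ \E[h(M)]/|\det\bar J| .
\end{equation}
The theorem follows by taking $h(x)=1/x$ and $h(x)=1\{x=m\}/m$ for $x\ge1$.

\medskip
\noindent(2) \emph{Local estimates.} Let $Z_m(\bc)$ be the demand of $m$ independent firms. By condition (iii) of Definition \ref{def_reg}, the characteristic function of one firm's demand has modulus at most $e^{-|\theta|^2/C}$ on a period centered at zero, uniformly for $\bc\in U$. Fourier inversion gives $\PP(Z_m(\bc)=\bx)\le Cm^{-n/2}$.

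Split the firms into two halves. If $Z_m(\bc)=\bx$, the demand of one half deviates from its mean by at least $|\bx-mz(\bc)|/2$. Apply Hoeffding's inequality to that half and the preceding bound to the other. For $N-n\le m\le N$ and $|\bx-\bq|\le n$, this gives
\begin{equation}\label{gauss}
\PP(Z_m(\bc)=\bx)\le CN^{-n/2}\exp\big(-N|\bc-\bc^N|^2/C\big).
\end{equation}

We also use the local central limit theorem in the following form. Let $\phi$ be the centered Gaussian density whose covariance is that of one firm's demand at $\bc^*$. If distributions $P_m$ on $\{0,1\}^n$ with means $\mathbf{a}_m$ converge to the distribution of that demand, then
\begin{equation}\label{lclt}
\sup_{\bx\in\ZZ^n}\big|m^{n/2}P_m^{*m}(\bx)-\phi\big((\bx-m\mathbf{a}_m)/\sqrt m\big)\big|\to0 .
\end{equation}
This too follows by Fourier inversion, since the same bound on characteristic functions holds for $P_m$ when $m$ is large and permits dominated convergence.

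\medskip
\noindent(3) \emph{Summing over corners.} Let $M_N(\bc)$ be the number of corners $\bc'\in U$ with $Z(\bc')=Z(\bc)$. By Lemma \ref{lma_cut},
\[
X_Nh(X_N)=\sum_{\text{corners }\bc\in U}1\{Z(\bc)=\bq\}\,h(M_N(\bc)).
\]
A corner is specified by naming, for each $w$, the firm with $r_{fw}=c_w$. For a fixed list of names, the resulting vector $\bc$ has a bounded density. The integral of (\ref{gauss}) over $\bc$ is $O(N^{-n})$, and only $O(N^{n-1})$ lists repeat a name. These lists therefore contribute $O(1/N)$ to the expectation. The remaining lists contribute
\begin{equation}\label{rice}
\frac{N!}{(N-n)!}\int_U\prod_w\lambda_w(\bc)\;\E^{\bc}\big[1\{Z(\bc)=\bq\}\,h(M_N(\bc))\big]\,d\bc .
\end{equation}
Here $\E^{\bc}$ refers to a market with $N-n$ ordinary firms and one \emph{special} firm for each $w$, all independent. The special firm is conditioned to have rank $c_w$ for $w$ and to choose $w$ at $\bc$.

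Substitute $\bc=\bc^N+\by/\sqrt N$. We show below that, for each fixed $\by$,
\begin{equation}\label{point}
N^{n/2}\,\E^{\bc}\big[1\{Z(\bc)=\bq\}\,h(M_N(\bc))\big]\ \longrightarrow\ \phi(\nabla z(\bc^*)\by)\,\E[h(M)] .
\end{equation}
By (\ref{gauss}), the left side is at most $Ce^{-|\by|^2/C}$ in absolute value. So (\ref{rice}) tends to $\E[h(M)]\prod_w\lambda_w(\bc^*)/|\det\nabla z(\bc^*)|$, which is (\ref{palm}) by (\ref{meandet}). It remains to prove (\ref{point}). Fix $\by$, and let $\delta=N^{-2/3}$.

\medskip
\noindent(4) \emph{Distant corners.} Fix one of the at most $N^n$ lists of names, and let $\bc'$ be the vector it specifies. Condition on these firms and on the special firms, and suppose that $\bc'\in U$ and $a=|\bc'-\bc|>\delta$. Each other firm contributes an independent term to $Z(\bc')-Z(\bc)$. This term has entries in $[-1,1]$, is nonzero with probability at most $Ca$, and has a mean of norm at least $a/C$. If $Z(\bc')=Z(\bc)$, the sum of these terms has norm at most $2n$. By Bernstein's inequality, this has probability at most $Ce^{-Na/C}\le Ce^{-N^{1/3}/C}$.

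By a union bound, we may replace $M_N(\bc)$ in (\ref{point}) by the number $M'_N$ of corners $\bc'$ with $|\bc'-\bc|\le\delta$ and $Z(\bc')=Z(\bc)$.

\medskip
\noindent(5) \emph{Far firms.} Call $f$ \emph{near for $w$} if $|r_{fw}-c_w|\le\delta$, and \emph{far} if it is near for no type. The number $M'_N$ depends only on the near firms. Their expected number is $O(N^{1/3})$, and it exceeds $N^{2/5}$ with probability smaller than any power of $1/N$.

Given the near firms, the far firms are independent and identically distributed. The distribution of their individual demands is within $O(\delta)$ of the unconditional one. When there are at most $N^{2/5}$ near firms, the conditional mean of $Z(\bc)$ is thus
\[
Nz(\bc)+O(N^{2/5})=\bq+\sqrt N\,\nabla z(\bc^*)\by+o(\sqrt N).
\]
By (\ref{lclt}), $N^{n/2}$ times the conditional probability of $Z(\bc)=\bq$ tends to $\phi(\nabla z(\bc^*)\by)$, uniformly over such configurations of near firms. Hence (\ref{point}) follows if $M'_N$ converges in distribution to $M$.

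\medskip
\noindent(6) \emph{Near firms.} The probability that some firm is near for two types is $O(N\delta^2+\delta)$, which tends to zero. Suppose that none is. Then the step of a firm that is near for $w$ is the same at all $\bc'$ with $|\bc'-\bc|\le\delta$. Number the firms that are near for $w$ and have a nonzero step in order of increasing rank, giving number $0$ to the special firm. The numbers of such firms on the two sides of $c_w$ tend to infinity in probability.

The corners within $\delta$ of $\bc$ correspond to the vectors $\bk$ that select one of these firms for each $w$. At such a corner, $Z(\bc')-Z(\bc)$ is given by the formula for $S(\bk)$, with the steps of these firms in place of the $\bd^w_j$.

Condition on the identities of these firms and on their ranks for the respective types. Their steps are then independent. By the continuity of $\pi$, their distributions converge uniformly to the $\nu_w$. So the number of solutions of $Z(\bc')=Z(\bc)$ in any fixed box of indices converges in distribution to the number of zeros of $S$ in that box. Moreover, for large $N$ the conditional mean of $Z(\bc')-Z(\bc)$ has norm at least $|\bk|/C$, because $\bar J$ is nonsingular. By Hoeffding's inequality, $\bk$ is a solution with probability at most $2e^{-|\bk|/C}$. This bound is summable over $\ZZ^n$ and also holds for $S$ itself. Hence $M$ is almost surely finite, and $M'_N\to M$ in distribution. \qed

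\subsection{Proof of Theorem \ref{thm_det}}

The value of $p$ depends only on the distributions $\nu_w$. Except in the proof of uniqueness, we may therefore take $B=W$.

Let $Q_T=\bar J[-T,T]^n$, which contains $(1+o(1))|\det\bar J|(2T)^n$ lattice points. Let $M(\bk)$ be the number of $\bk'\in\ZZ^n$ with $S(\bk')=S(\bk)$. It is distributed as $M$. By (\ref{slln}), almost surely
\[
\#\big(S(\ZZ^n)\cap Q_T\big)=\sum_{\bk:\,S(\bk)\in Q_T}\frac1{M(\bk)}=\sum_{|\bk|\le T}\frac1{M(\bk)}+o(T^n).
\]
Let $H_T$ be the number of lattice points of $Q_T$ outside $S(\ZZ^n)$. Bounded convergence gives
\begin{equation}\label{holes}
\E H_T/(2T)^n\ \longrightarrow\ |\det\bar J|-\E[1/M]=(1-p)\,|\E\det J| .
\end{equation}

\medskip
\noindent\emph{Part (i).} The upper bound holds because $M\ge1$. By Lemma \ref{lma_cell}, each point counted by $H_T$ is covered fractionally by a cell of sign $\sigma$. Using (\ref{slln}) again,
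\begin{equation}\label{count}
H_T\le\sum_{|\bk|\le T}(\sigma\det J(\bk)-1)^++o(T^n).
\end{equation}
Take expectations, again by bounded convergence, and compare with (\ref{holes}).

\medskip
\noindent\emph{Part (ii).} Sufficiency follows from (i). For necessity, note that the hypothesis means $\sigma\det J\ge0$. Suppose a matrix $J_0$ with $|\det J_0|\ge2$ has positive probability. Call cell $\bk$ \emph{flat} if $J(\bk')=J_0$ for all $|\bk'-\bk|\le1$. Every cell is flat with the same positive probability. A flat cell covers some $\bx=S(\bt)$ fractionally, and by Lemma \ref{lma_cell}(i) no other cell covers $\bx$. By (\ref{holes}), it is enough to show that $\bx\notin S(\ZZ^n)$.

Suppose $\bx=S(\bk')$ with $\bk'$ integral. For $\gamma>0$, let $S_\gamma(\by)=S(\by)+\gamma\bar J\by$, which is a proper map of degree $\sigma$. Expand its determinant on any cell by columns. Each term is a power of $\gamma$ times an average of possible values of $\det J$, and one term is $\gamma^n\det\bar J$. So this determinant is nonzero and has sign $\sigma$ on every cell. Each regular value of $S_\gamma$ thus has exactly one preimage.

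Now $S$ is affine and nonsingular on a small open ball $V$ around $\bt$ whose closure excludes $\bk'$. For small $\gamma$, the open set $S_\gamma(V)$ contains $S_\gamma(\bk')$. It therefore contains the image of a neighborhood of $\bk'$ that is disjoint from $V$. That image has nonempty interior, so it includes a regular value with two preimages. This is a contradiction.

\medskip
\noindent\emph{Part (iii).} By Lemma \ref{lma_pair}, $\det J\ge0$, so each lattice point is covered by exactly one cell. The same lemma shows that a point is outside $S(\ZZ^n)$ exactly when it is covered fractionally. Hence (\ref{count}) holds with equality, and
\[
p=1-\frac{\E\det J-\PP(\det J\ne0)}{\E\det J}=\frac1{\E[\det J\mid\det J\ne0]} .
\]

It remains to prove uniqueness, now for general $B$. Suppose $\bc'\ne\bc^*$ is an equilibrium. Let $\eta$ be the vector of signs of $\bc'-\bc^*$, and let $D$ be its support. The equilibrium conditions give $\eta_w(z_w(\bc')-z_w(\bc^*))\le0$ for every $w$. On the other hand, every step $\bd$ for a type $w\in D$ satisfies $\eta_w(\eta\cdot\bd)\ge0$. By (\ref{deriv}), $\eta\cdot z$ is nondecreasing along the segment from $\bc^*$ to $\bc'$.

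Thus $\eta\cdot z$ is constant on the segment, and $z_w(\bc')=z_w(\bc^*)$ for $w\in D$. For such $w$, one of the two cutoffs is below one, so $z_w(\bc^*)=\kappa_w$. Regularity gives $D\subseteq B$. Constancy also implies that $\eta\cdot\bd=0$ whenever $w\in D$ and $\lambda_w(\bd;\bc^*)>0$, so the spillover of $\bd$ lies in $D$. The vectors $\partial z/\partial c_w$ at $\bc^*$, for $w\in D$, are therefore supported in $D$ and orthogonal to $\eta$. They are linearly dependent, contrary to regularity. The last sentence of Theorem \ref{thm_limit} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm_many}}

We show that $M$ is asymptotically distributed as $2^m$, where $m$ is a Poisson variable. Constants $C$ now depend only on $K$, $L$, and $\rho$.

\medskip
\noindent(1) \emph{A monotone system.} Let $V=W\times\{+,-\}$. For $j\ge1$, the $j$th \emph{move} at $(w,+)$ is $\bd^w_j$, and the $j$th move at $(w,-)$ is $-\bd^w_{1-j}$. For each $v\ne w$, a move sends an arc to $(v,+)$ if its entry at $v$ is $-1$, and to $(v,-)$ if that entry is $+1$. For $\bx\in\ZZ_+^V$, make the first $x_i$ moves at each $i\in V$, and let $\Phi(\bx)\in\ZZ_+^V$ count the arcs received by each vertex. The map $\Phi$ is monotone. If $\bx(\bk)$ lists the positive and negative parts of $\bk$, then
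\begin{equation}\label{zero}
S(\bk)=\bzero\iff k_v=\Phi(\bx(\bk))_{(v,+)}-\Phi(\bx(\bk))_{(v,-)}\ \text{ for all }v .
\end{equation}

The matrix of expected numbers of arcs per move is
\[
G=\begin{pmatrix}G^-&G^+\\G^+&G^-\end{pmatrix},\qquad\text{with}\qquad\det(I-G)=\det(I-G^--G^+)\,\det\bar J .
\]
By (a) and (b), a move sends arcs to any $j$ given vertices with probability at most $(C/n)^j$. By (c), the column sums of $G$ are at most $\rho$. Hence $\tr G^j\le C\rho^{j}$, where we take $\rho>0$ without loss of generality, and
\[
\Lambda_n:=-\log\det(I-G)=\sum_{j\ge1}\tr(G^j)/j
\]
is bounded. The same expansion shows that $\det\bar J$ is positive and bounded away from zero. It thus suffices to prove $\E[1/M]-e^{-\Lambda_n/2}\to0$. Passing to a subsequence, we may assume that each $\tr G^j$ converges, so that $\Lambda_n\to\Lambda$.

\medskip
\noindent(2) \emph{The expected number of fixed points.} Let $Y$ be the number of fixed points of $\Phi$, and let $\varphi_i$ be the generating function of the arcs sent by one move at $i$. Then $\PP(\Phi(\bx)=\bx)$ is the coefficient of $\by^{\bx}$ in $\prod_i\varphi_i(\by)^{x_i}$. The multivariate Lagrange formula of \cite{G60} states that, as formal power series,
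\[
\sum_{\bx}\bt^{\bx}\,[\by^{\bx}]\prod_i\varphi_i(\by)^{x_i}=\frac1{\det(I-H(\bt))},\qquad H_{ii'}(\bt)=t_i\,\frac{\partial\varphi_i}{\partial y_{i'}}(\by(\bt)),
\]
where $\by(\bt)$ solves $y_i=t_i\varphi_i(\by)$. The right side equals $\exp(\sum_j\tr(H^j)/j)$. All series here have nonnegative coefficients, so we may set every $t_i$ to one. The series $y_i(\bt)$ is the generating function of the total progeny of a branching process, which is subcritical by (c). It therefore takes the value one there, and $H$ becomes the transpose of $G$. We conclude that
\begin{equation}\label{EY}
\E Y=e^{\Lambda_n}.
\end{equation}

\medskip
\noindent(3) \emph{The graph of first moves.} Consider the directed graph on $V$ formed by the arcs of the first move at every vertex. Let $m$ be its number of directed cycles, and let $R$ be the set of vertices reachable from a cycle. We use two estimates.

First, the expected number of cycles longer than $T$ is at most $C\rho^T$. So is the expected number of pairs consisting of a cycle and a path of length $T+1$ that meets the cycle only at its starting vertex. To see this, note that there are at most $L$ choices for the first arc of the path, and that each later arc comes from a new vertex and contributes a factor of at most $\rho$.

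Second, any $e$ given arcs are all present with probability at most $(C/n)^e$. Hence, among subgraphs of any fixed size, the expected number that have more arcs than types is $O(1/n)$.

Vertex-disjoint cycles occur independently, and a union of distinct cycles that are not disjoint has more arcs than vertices. So the $r$th factorial moment of the number of cycles of length at most $T$ is $(\sum_{j\le T}\tr(G^j)/j)^r+O(1/n)$. Together with the first estimate, this shows that $m$ converges in distribution to a Poisson variable with mean $\Lambda$.

Call $R$ \emph{simple} if each of its vertices receives exactly one arc from $R$ and no two of its vertices have the same type. Outside an event of probability $C\rho^T$, each vertex of $R$ is reached from a cycle of length at most $T$ by a path of length at most $T$. If $R$ is not simple, two such cycles and paths, with at most two further arcs, form a subgraph with more arcs than types. Letting $n$ and then $T$ grow, we see that $R$ is simple with probability tending to one.

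\medskip
\noindent(4) \emph{Counting the zeros.} A simple $R$ splits into $m$ components, each consisting of a cycle and trees directed away from it. The indicator vector of any union of components is a fixed point of $\Phi$. Hence $Y-2^m1\{R\text{ simple}\}$ is a nonnegative integer. By Fatou's lemma, $\liminf\E[2^m1\{R\text{ simple}\}]\ge e^{\Lambda}$. Comparing with (\ref{EY}), we find that, with probability tending to one, $R$ is simple and these $2^m$ vectors are the only fixed points. Assume that this is so.

Let $S(\bk)=\bzero$ and $\bx=\bx(\bk)$. Then $\bx\le\Phi(\bx)$ by (\ref{zero}), so the iterates of $\Phi$ starting from $\bx$ increase. By (c) and the strong law, there are $\rho'<1$ and an almost surely finite $C'$ such that $\sum_i\Phi(\bx')_i\le\rho'\sum_ix'_i+C'$ for all $\bx'$. The iterates are thus bounded and reach a fixed point, which gives $\Phi(\bx)\le ind(R)$. Since $R$ contains at most one vertex of each type, (\ref{zero}) now gives $\bx=\Phi(\bx)$. Conversely, each of the $2^m$ fixed points equals $\bx(\bk)$ for a unique $\bk$, and $S(\bk)=\bzero$ by (\ref{zero}).

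Therefore $M=2^m$ with probability tending to one, and $\E[1/M]\to e^{-\Lambda/2}$. Dividing $e^{-\Lambda_n/2}=\sqrt{\det(I-G^--G^+)\det\bar J}$ by $\det\bar J$ gives the stated formula. \qed

\begin{thebibliography}{99}

\bibitem[Ashlagi et al.(2014)]{ABH14} Ashlagi, I., M. Braverman, and A. Hassidim (2014). Stability in large matching markets with complementarities. \emph{Operations Research} 62, 713--732.

\bibitem[Azevedo and Hatfield(2018)]{AH18} Azevedo, E. M., and J. W. Hatfield (2018). Existence of equilibrium in large matching markets with complementarities. Working paper.

\bibitem[Azevedo and Leshno(2016)]{AL16} Azevedo, E. M., and J. D. Leshno (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy} 124, 1235--1268.

\bibitem[Baldwin and Klemperer(2019)]{BK19} Baldwin, E., and P. Klemperer (2019). Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica} 87, 867--932.

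\bibitem[Che et al.(2019)]{CKK19} Che, Y.-K., J. Kim, and F. Kojima (2019). Stable matching in large economies. \emph{Econometrica} 87, 65--110.

\bibitem[Chin and Michelen(2026)]{CM26} Chin, B., and M. Michelen (2026). The random stable roommates problem typically has no solution. arXiv:2601.07612.

\bibitem[Cs\'aji(2025)]{C25} Cs\'aji, G. (2025). Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.

\bibitem[Danilov et al.(2001)]{DKM01} Danilov, V., G. Koshevoy, and K. Murota (2001). Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Mathematical Social Sciences} 41, 251--273.

\bibitem[Feder(1992)]{F92} Feder, T. (1992). A new fixed point approach for stable networks and stable marriages. \emph{Journal of Computer and System Sciences} 45, 233--284.

\bibitem[Flyvbjerg and Kj{\ae}r(1988)]{FK88} Flyvbjerg, H., and N. J. Kj{\ae}r (1988). Exact solution of Kauffman's model with connectivity one. \emph{Journal of Physics A} 21, 1695--1718.

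\bibitem[Gale and Shapley(1962)]{GS62} Gale, D., and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.

\bibitem[Good(1960)]{G60} Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proceedings of the Cambridge Philosophical Society} 56, 367--380.

\bibitem[Greinecker and Vocke(2026)]{GV26} Greinecker, M., and K. Vocke (2026). Many-to-many stable matching in large economies. arXiv:2604.26902.

\bibitem[Huang(2023)]{H23} Huang, C. (2023). Stable matching: an integer programming approach. \emph{Theoretical Economics} 18, 37--63. arXiv:2103.03418.

\bibitem[Kac(1943)]{K43} Kac, M. (1943). On the average number of real roots of a random algebraic equation. \emph{Bulletin of the American Mathematical Society} 49, 314--320.

\bibitem[Kelso and Crawford(1982)]{KC82} Kelso, A. S., and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1483--1504.

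\bibitem[Kojima et al.(2013)]{KPR13} Kojima, F., P. A. Pathak, and A. E. Roth (2013). Matching with couples: stability and incentives in large markets. \emph{Quarterly Journal of Economics} 128, 1585--1632.

\bibitem[Nguyen and Vohra(2018)]{NV18} Nguyen, T., and R. Vohra (2018). Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 3154--3169.

\bibitem[Pittel(1993)]{P93} Pittel, B. (1993). The ``stable roommates'' problem with random preferences. \emph{Annals of Probability} 21, 1441--1477.

\bibitem[Roth(1984)]{R84} Roth, A. E. (1984). Stability and polarization of interests in job matching. \emph{Econometrica} 52, 47--57.

\bibitem[Tan(1991)]{T91} Tan, J. J. M. (1991). A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms} 12, 154--178.

\bibitem[Wu et al.(2026)]{WXB26} Wu, Z., G. Xu, and P. Bir\'o (2026). Capacity modification for matching with couples: an integer programming and computational study. arXiv:2610.32793.

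\end{thebibliography}

\end{document}
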